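# A Sharp Timescale Analysis for Coupled Stochastic Approximation Without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic approximation (SA) with coupled sequences, a main sequence is driven by lower-level sequences that track moving fixed points. Shen and Chen showed that a constant ratio $\rho$ between the step sizes recovers the rates of single-sequence SA, both for strongly monotone problems and for stationarity in nonconcave ones. We show that this principle fails in the remaining classical regime, that of a concave objective. On a family of smooth bilevel problems, the worst-case optimality gap after $K$ steps is exactly
$$K^{-1/(2+\theta)+o(1)},\qquad \theta=\tfrac2\pi\arctan\rho ,$$
so no constant ratio $\rho\le1$ attains the exponent $1/2$. For any number of smoothly coupled sequences, a ratio of order $1/\log K$ gives the rate $\mathcal O(\sqrt{\log K/K})$, and no ratio $\rho\le1$ improves this by more than a factor of order $\sqrt{\log\log K}$. The rate previously known for this update was $\mathcal O(K^{-1/4})$. Finally, we cancel the tracking lag that causes the loss. The resulting update runs in a single timescale and attains the optimal rate $\mathcal O(K^{-1/2})$ for concave objectives and for monotone variational inequalities.

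## 1 Introduction

SA looks for a zero of a field $v$ by following noisy evaluations of it, $x_{k+1}=x_k+\alpha_k(v(x_k)+\xi_k)$ (Robbins and Monro, 1951). When $v=\nabla F$, its finite-time theory has three standard regimes. The squared distance to the solution is $\mathcal O(K^{-1})$ if $F$ is strongly concave. The optimality gap is $\mathcal O(K^{-1/2})$ if $F$ is concave (Nemirovski et al., 2009). The average squared gradient is $\mathcal O(K^{-1/2})$ if $F$ is only smooth.

In bilevel and compositional optimization, the field depends on the solutions of auxiliary equations, which must be tracked along the way. With $y_k^0=x_k$ and $y_k=(y_k^1,\dots,y_k^N)$, this leads to the *plain update*
$$
\begin{aligned}
y^n_{k+1}&=y^n_k+\beta_k\big(h^n(y_k^{n-1},y_k^n)+\psi_k^n\big),\qquad n=1,\dots,N,\\
x_{k+1}&=\Pi_X\big(x_k+\alpha_k(v(x_k,y_k)+\xi_k)\big).
\end{aligned}\tag{1}
$$
Here $\Pi_X$ is the projection onto a closed convex set $X$, and $\xi_k,\psi_k^n$ are noises. The design parameter is the ratio $\rho=\alpha_k/\beta_k$.

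**Prior art on the plain update.** The two-timescale theory lets the ratio vanish (Borkar, 1997), which slows the nonlinear rates (Hong et al., 2020; Doan, 2021). Shen and Chen (2022) proved that a small constant ratio matches single-sequence SA in the first and third regimes. Huang et al. (2024) and Chandak (2025a) removed their smoothness condition on the fixed points. In the concave regime, the best rate we know of for (1) is still $\mathcal O(K^{-1/4})$ (Wang et al., 2017; Hong et al., 2020). Bounding the gap by the gradient norm gives the same exponent. This raises the first question.

> **Q1: Does a constant ratio give the $K^{-1/2}$ rate on concave objectives? If not, which ratio is best?**

**Example.** For a concave $F$ and a skew-symmetric matrix $J$, consider
$$\max_{x\in X}\ F(x)+\langle x,Jy^*(x)\rangle\quad\text{s.t.}\quad y^*(x)=\arg\min_y\tfrac12\|y-x\|^2.\tag{2}$$
The objective equals $F(x)$, and the usual hypergradient method is (1) with
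$$h(x,y)=x-y,\qquad v(x,y)=\nabla F(x)+J(y-x).\tag{3}$$
The tracker lags behind $x$ by about $\rho\dot x$, so the main sequence roughly follows $(I+\rho J)\dot x=\nabla F(x)$. This is still an ascent flow, and stationarity bounds barely notice the rotation. We will show that noise can nevertheless sustain a circulation over many scales at once, which keeps the iterates polynomially further from optimal than those of SGD.

**Prior art on modified updates.** The exponent $1/2$ is attainable with additional resources. These include evaluating one sample at two points (Jiang et al., 2022), inner loops of random length (Hu et al., 2023), and convexity of the individual layers (Zhang and Lan, 2020). For nonexpansive fixed-point problems, Sarkar and Aggarwal (2026) correct the tracking error in a single loop by learning a matrix from sampled Jacobians. This suggests the second question.

> **Q2: Can a single-timescale update that only samples $v$ and $h^n$ be optimal for all monotone problems with smooth coupling?**

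| Update | Ratio $\rho$ | Problem | Gap | Source |
|---|---|---|---|---|
| plain | $K^{-1/4}$ | concave | $\mathcal O(K^{-1/4})$ | Hong et al. (2020) |
| plain | constant | family (2) | exactly $K^{-1/(2+\theta)+o(1)}$ | Theorem 1 |
| plain | $\Theta(1/\log K)$ | concave | $\mathcal O(\sqrt{\log K/K})$ | Theorem 2 |
| plain | any $\rho\le1$ | concave | $\Omega(\sqrt{\log K/(K\log\log K)})$ | Theorem 2 |
| lag-compensated | constant | concave or monotone | $\mathcal O(K^{-1/2})$ | Theorem 3 |

**Table 1:** Rates without strong monotonicity. Our upper bounds use one more derivative of the coupling than the first row. Remark 2 shows that the plain update needs such a condition.

**Our contributions.** We answer Q1 negatively, determine the best ratio up to a $\log\log K$ factor, and answer Q2 positively.

**C1) The exact price of a single timescale.** We compute the worst-case exponent of (1) on the family (2). It varies continuously with $\rho$ and is always below $1/2$.

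**C2) Logarithmic separation.** For any $N$, the loss in the exponent is $\mathcal O(\rho)$. A ratio of order $1/\log K$ therefore recovers the exponent $1/2$. Constant ratios and polynomially small ratios both miss it.

**C3) An optimal single-timescale update.** We add a half-speed copy of the lower level and one averaging sequence. This gives $\mathcal O(\sqrt K)$ regret for an arbitrary bounded reduced field.

**C4) Applications.** We obtain these rates for constrained bilevel and multi-level compositional problems in which only the overall objective is concave.

**Roadmap.** Section 2 states the general theorems. Sections 3 and 4 specialize them to bilevel and compositional optimization. Appendix A credits the techniques we build on, and Appendices B–F contain the proofs.

## 2 Main Results: Timescales Without Strong Monotonicity

Stack the $h^n$ into $h(x,y)$ and the $\psi^n_k$ into $\psi_k$. Write $\mathbb E_k$ for expectation given the history up to $(x_k,y_k)$, and $\Delta a_k=a_{k+1}-a_k$. The initial points are deterministic, with $x_0\in X$. The output is $\bar x_K=\frac1K\sum_{k<K}x_k$. Level-dependent multiples of $\beta_k$ can be absorbed into $h^n$.

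**Assumption 1 (Fixed points and monotonicity of $h$).** For each $n$ there is an $L$-Lipschitz map $y^{n,*}$ such that, with $\delta^n=y^n-y^{n,*}(y^{n-1})$ and a constant $\lambda>0$,
$$\langle\delta^n,h^n(y^{n-1},y^n)\rangle\le-\lambda\|\delta^n\|^2,\qquad\|h^n(y^{n-1},y^n)\|\le L\|\delta^n\|.$$

Put $Y^0(x)=x$, $Y^n=y^{n,*}\circ Y^{n-1}$ and $Y=(Y^1,\dots,Y^N)$. The *reduced field* is $v(x)=v(x,Y(x))$.

**Assumption 2 (Smooth coupling).** The Jacobians $\nabla_yv(x,y)$ and $\nabla_yh(x,y)$ exist and are $L$-Lipschitz in $(x,y)$, and $\|\nabla_yv\|\le L$.

Only derivatives in $y$ appear here, so the reduced field may be discontinuous.

**Assumption 3 (Noise).** $\|\mathbb E_k\xi_k\|,\|\mathbb E_k\psi_k\|\le\sigma\beta_k$ and $\mathbb E_k\|\xi_k\|^2,\mathbb E_k\|\psi_k\|^2\le\sigma^2$.

The noises within one iteration may be dependent.

**Assumption 4 (Bounded domain).** $X$ has diameter at most $D$, where $D\ge1$, and $\|v(x)\|\le G$ on $X$.

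**Assumption 5 (Concavity).** $v(x)$ is a supergradient of a concave function $F$ that has a maximizer $x^*$ over $X$.

Under Assumption 5, the gap $\Phi(x)=F(x^*)-F(x)$ is convex and nonnegative on $X$, and
$$\langle v(x),x-u\rangle\le\Phi(u)-\Phi(x)\qquad(x,u\in X).\tag{4}$$

Unless stated otherwise, the constants $c\in(0,1/3]$ and $C$, and those hidden in $\lesssim$, depend only on $(N,\lambda,L,\sigma)$.

A *$\rho$-schedule* is a deterministic sequence $1\ge\beta_0\ge\dots\ge\beta_{K-1}>0$ with $\alpha_k=\rho\beta_k$. For a class $\mathcal P$ of instances, the best worst-case performance of (1) at ratio $\rho$ is
$$\mathcal R_K(\rho;\mathcal P)=\inf_{\rho\text{-schedules}}\ \sup_{\mathcal P}\ \mathbb E\,\Phi(\bar x_K).$$

### 2.1 The case of a constant ratio

Let $\mathcal S$ consist of the instances (3), in any finite dimension, with the following normalization.

- $F$ is concave with a 2-Lipschitz gradient, and $\|J\|\le1$.
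- $X$ has diameter at most 3 and contains a global maximizer of $F$.
- $\|y_0-x_0\|\le1$, $\psi_k=0$, $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^2\le1$.

> **Theorem 1.** Let $\theta=\frac2\pi\arctan\rho$. For every fixed $\rho\in(0,1)$,
> $$\mathcal R_K(\rho;\mathcal S)=K^{-1/(2+\theta)+o(1)}.\tag{5}$$
> The lower bound holds in the following stronger form. Suppose $\rho\in(0,1]$ and $K^{\theta/(2+\theta)}\ge26$. For every $\rho$-schedule there is an instance in $\mathcal S$ on which, for every realization of the noise, each convex combination $x$ of $x_0,\dots,x_K$ has $\Phi(x)\ge K^{-1/(2+\theta)}/8000$. The same holds on this instance when the projection is removed.

The exponent is $2/5$ at $\rho=1$ and tends to $1/2$ only as $\rho\to0$. The proof is in Appendix B.

**Remark 1 (Comparison with prior art in single-timescale SA).** The hard instance has a linear, noiseless lower level. It satisfies the assumptions of Shen and Chen (2022, Theorem 2). For small $\rho$, its squared gradients therefore decay as fast as those of SGD, although its function values do not.

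### 2.2 The case of a general ratio

Let $\mathcal A\supset\mathcal S$ be the class satisfying Assumptions 1–5 with $N=\lambda=L=\sigma=1$, $D=3$, $G=6$, zero-mean noise and $\|y_0-Y(x_0)\|\le1$. Put $R^2=\|x_0-x^*\|^2+\|y_0-Y(x^*)\|^2$.

> **Theorem 2.** Under Assumptions 1–5, run (1) with constant step sizes such that $\beta\le c$ and $\rho\le c/D$. Then
> $$\mathbb E\,\Phi(\bar x_K)\le CK^{C\rho D}\Big(\frac{R^2}{\alpha K}+\alpha G^2+\beta D\Big).\tag{6}$$
> For $K\ge3$, the choice $\rho=c/(D\log K)$ and $\beta=c\sqrt{\log K/K}$ gives $\mathcal O(\sqrt{\log K/K})$. Conversely, for all $\rho\in[1/K,1]$,
> $$\mathcal R_K(\rho;\mathcal A)\ge\frac{\max\{\rho^{-1/2},K^{\rho/10}\}}{8000\sqrt K},\tag{7}$$
> and $\mathcal R_K(\rho;\mathcal A)\ge1/20$ for $\rho<1/K$.

The proof is in Appendix C. Taking $\beta=c(\rho K)^{-1/2}$ in (6) shows that $\mathcal R_K(\rho;\mathcal A)=\Theta((\rho K)^{-1/2})$ for $1/K\le\rho\le c/(3\log K)$. Splitting (7) at $\rho=5\log\log K/\log K$ shows that every ratio $\rho\le1$ incurs $\Omega(\sqrt{\log K/(K\log\log K)})$.

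The projection can be dropped at the cost of a probabilistic statement.

**Corollary 1 (No projection).** Let $X=\mathbb R^{d_0}$, and replace Assumption 4 by $\|v(x)\|\le L\|x-x^*\|$. Given $\delta\in(0,1)$, use the step sizes of Theorem 2 with $D=C\sqrt{(1+R^2)/\delta}$. With probability at least $1-\delta$, we have $\Phi(\bar x_K)\lesssim D^3\sqrt{\log K/K}$.

**Remark 2 (The role of smoothness).** Suppose $v(x,\cdot)$ is only Lipschitz, as in Shen and Chen (2022). Appendix C.2 shows that every $\rho$-schedule with $\rho\le1$ can then have gap at least $K^{-1/3}/8$. Lipschitz coupling suffices in the other two regimes, but not in this one.

### 2.3 The monotone case with lag compensation

To first order, a tracker running at half speed has twice the lag. Extrapolating between two trackers therefore cancels it. Starting from $\tilde y_0=y_0$ and $z_0=x_0$, consider
$$
\begin{aligned}
y_{k+1}&=y_k+\beta\big(h(x_k,y_k)+\psi_k\big),\\
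\tilde y_{k+1}&=\tilde y_k+\tfrac\beta2\big(h(x_k,\tilde y_k)+\tilde\psi_k\big),\\
z_{k+1}&=z_k+\beta(x_k-z_k),\\
g_k&=2\big(v(x_k,y_k)+\xi_k\big)-\big(v(x_k,\tilde y_k)+\tilde\xi_k\big),\\
x_{k+1}&=\Pi_X\big(x_k-\beta(x_k-z_k)+\alpha g_k\big).
\end{aligned}\tag{8}
$$
The anchor $z_k$ supplies the damping that absorbs the second-order error. One iteration costs twice as many samples as (1).

> **Theorem 3.** Suppose Assumptions 1–4 hold, with Assumption 3 also covering $\tilde\xi_k$ and $\tilde\psi_k$. If $\beta\le c$ and $\rho\le c/D$, then (8) satisfies
> $$\mathbb E\sup_{u\in X}\frac1K\sum_{k<K}\langle v(x_k),u-x_k\rangle\lesssim\frac{D^2+\|y_0-Y(x_0)\|^2}{\alpha K}+\alpha G^2+\beta D.\tag{9}$$
> With the constant ratio $\rho=c/D$ and $\beta=c/\sqrt K$, each of the following is $\mathcal O(K^{-1/2})$:
>
> (i) $\mathbb E\,\Phi(\bar x_K)$, under Assumption 5;
>
> (ii) $\mathbb E\sup_{u\in X}\langle v(u),u-\bar x_K\rangle$, if $-v$ is monotone;
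>
> (iii) $\frac1K\sum_{k<K}\mathbb E\|v(x_k)\|^2$, if $x\mapsto x+v(x)$ is nonexpansive and has a fixed point in $X$.

The proof is in Appendix D. The rate in (i) cannot be improved even without lower-level sequences (Agarwal et al., 2012), so the regret bound (9) is optimal in $K$.

**Remark 3 (Comparison with prior art in nonexpansive SA).** For the plain update, Chandak (2025b) proves a last-iterate squared residual of $K^{-1/4+o(1)}$. Sarkar and Aggarwal (2026) reach $K^{-1/2+o(1)}$ under smooth coupling, using sampled Jacobians. Part (iii) attains the latter exponent for a uniformly random iterate, without derivative samples.

## 3 Application to stochastic bilevel optimization

Consider maximizing $F(x)=f(x,y^*(x))$ over a compact convex set $X$, where $y^*(x)=\arg\min_yg(x,y)$. The hypergradient method of Ghadimi and Wang (2018) and Hong et al. (2020) uses $N=1$ and
$$h=-\nabla_yg,\qquad v=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf.\tag{10}$$
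Its reduced field is $\nabla F$.

**Lemma 1 (Verifying the assumptions).** Consider the following conditions on $X\times\mathbb R^{d_1}$.

(a) $g$ is uniformly strongly convex in $y$, and $\nabla_yg$ is Lipschitz.

(b) $\nabla_xf$, $\nabla_yf$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ have bounded Lipschitz derivatives, and the last three are bounded.

Then (a) implies Assumption 1, and (a) with (b) implies Assumptions 2 and 4.

Under standard sampling conditions, the truncated Neumann estimator of the inverse Hessian meets Assumption 3 with $\mathcal O(\log K)$ samples per iteration (Hong et al., 2020, Lemma 1).

**Corollary 2 (Concave bilevel problems).** Suppose (a), (b) and Assumption 3 hold and $F$ is concave. With the increments (10), update (1) attains the gap $\mathcal O(\sqrt{\log K/K})$, and update (8) attains $\mathcal O(K^{-1/2})$.

**Remark 4 (Comparison with prior art in bilevel optimization).** The sample complexity is $\tilde{\mathcal O}(\epsilon^{-2})$, against $\tilde{\mathcal O}(\epsilon^{-4})$ in Hong et al. (2020), who assume one derivative fewer. A nonsmooth concave term in $x$ with bounded supergradients can be added to $F$, since it does not affect Assumption 2.

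## 4 Application to stochastic compositional optimization

For $F=f^N\circ\dots\circ f^0$ on a compact convex set $X$, the basic multi-level method (Yang et al., 2019) uses
$$h^n=f^{n-1}(y^{n-1})-y^n,\qquad v=\nabla f^0(x)\nabla f^1(y^1)\cdots\nabla f^N(y^N).\tag{11}$$

**Lemma 2 (Verifying the assumptions).** Consider the following conditions.

(c) Each $f^n$ has a bounded Lipschitz derivative. For $n\ge1$, its second derivative is also Lipschitz.

(d) Samples of $f^n$ and $\nabla f^n$ are conditionally unbiased, have bounded variance, and are conditionally independent across levels.

Then (c) implies Assumptions 1, 2 and 4, and (c) with (d) implies Assumption 3.

**Corollary 3 (Concave compositions).** Under (c) and (d), with $F$ concave, the rates of Corollary 2 hold for (11) at every depth $N$.

**Remark 5 (Comparison with prior art in compositional optimization).** The accelerated method of Yang et al. (2019) has the depth-dependent rate $K^{-4/(8+N)}$. In Corollary 3, only the constants depend on $N$, possibly exponentially. No convexity of individual layers and no smoothness of individual samples is required.

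## 5 Conclusions

Concave objectives are an exception to the single-timescale principle. The plain update loses a polynomial factor at every constant ratio $\rho\le1$, and a logarithmic separation removes that loss. Cancelling the lag restores the optimal rate in a single timescale, also for monotone problems.

Some gaps remain. The exact exponent is established for the family (2), while for the full class we determine the loss only as $\Theta(\rho)$ for small $\rho$. The bounds for the best ratio differ by $\sqrt{\log\log K}$. The lower bounds use dimension of order $K$ and cover nonincreasing schedules whose ratio is fixed during the run.

## Appendix A. Additional related works

**Upper-bound techniques.** Linearizing the coupling, as in Lemma 3, is standard in decoupling results (Mokkadem and Pelletier, 2006; Han et al., 2024). Up to sign, our matrix $M$ is the preconditioner that Sarkar and Aggarwal (2026) estimate; here it appears only in the analysis. Measuring the tracking error against a smoothed main sequence is close to the method of Chandak (2025a). Comparing an iterate with earlier ones goes back to Zames and Falb (1968) in control and is used by Shamir and Zhang (2013) for SGD. Our telescoping over dyadic scales is modelled on Young (1936).

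**Lower-bound techniques.** We prescribe a trajectory and then interpolate an objective, following Taylor et al. (2017) and the cycles of Goujaud et al. (2023). Fresh orthogonal directions and a hidden coordinate are familiar devices; see Amir et al. (2021). Ha (2026) proves fixed-ratio lower bounds of a different kind, concerning condition numbers in nonconvex min-max games.

**Extrapolation and anchoring.** Kwon et al. (2024) and Madhusudanarao and Singh (2026) apply Richardson extrapolation to the outputs of separate runs. Update (8) applies it inside the feedback loop. Its anchor is the one used in smoothed descent-ascent (Zhang et al., 2020).

## Appendix B. Proof of Theorem 1

### B.1 The lower bound

Fix a $\rho$-schedule and put
$$T=K^{1/(2+\theta)},\qquad\hat\alpha=T/K=T^{-1-\theta},\qquad a^2=\frac{\hat\alpha}{1000},\qquad b=\frac{a^2T^\theta}4=\frac1{4000T}.$$
By hypothesis $T^\theta\ge26$. We use $\rho/2\le\theta\le\min\{\rho,1/2\}$ and write $[s]=\min\{1,|s|\}$.

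The variable has three blocks, $x=(u,n,q)$. The first circulates, the second receives the noise, and the third must move from 0 to 1 to reach the optimum.

**A spectral measure.** Let $\mu$ be the measure on $\omega>0$ with density $\int_1^Tr^{1+\theta}e^{-r\omega}dr$. Its moments $m_p=p!\int_1^Tr^{\theta-p}dr$ satisfy
$$m_0\le T^{1+\theta},\qquad m_1=(T^\theta-1)/\theta,\qquad m_2,m_3\le4,\qquad m_4\le10.$$
We claim that for every real $s$,
$$\Psi(s):=\int\omega\big(\sin\omega s+\rho(1-\cos\omega s)\big)\,d\mu\ge-4[s].\tag{12}$$
The bound $\Psi(s)\ge-m_2|s|$ is immediate, so it remains to show $\Psi\ge-4$. We have $\Psi(s)=\int_1^Tr^{\theta-1}\varphi(s/r)\,dr$, where
$$\varphi(t)=\int_0^\infty we^{-w}\big(\sin wt+\rho(1-\cos wt)\big)dw=\frac{2t+\rho t^2(3+t^2)}{(1+t^2)^2}.$$
Thus $\Psi(s)\ge0$ for $s\ge0$. For $s<0$, the definition of $\theta$ gives
$$\int_0^\infty\frac{\rho(1-\cos t)-\sin t}{t^{1+\theta}}\,dt=\frac{\Gamma(1-\theta)}\theta\Big(\rho\cos\frac{\pi\theta}2-\sin\frac{\pi\theta}2\Big)=0.$$
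By scaling and Fubini's theorem, $\int_0^\infty r^{\theta-1}\varphi(s/r)\,dr=0$. This integrand changes sign once, from positive to negative, so its integral over $(0,T)$ is nonnegative. Since $\varphi\le2\rho$ on the negative axis, its integral over $(0,1)$ is at most $2\rho/\theta\le4$. This proves (12).

**A circulating trajectory.** View $L^2(\mu;\mathbb C)$ as a real Hilbert space. With $t_k=\sum_{l<k}\alpha_l$, define
$$U_k(\omega)=e^{i\omega t_k},\qquad E_0=-i\rho\omega,\qquad E_{k+1}=(1-\beta_k)E_k-\Delta U_k,\qquad G_k=iE_k-\frac{\Delta U_k}{\alpha_k}.$$
Induction gives $|E_k|\le\rho\omega$. Hence $|G_k|\le2\omega$ and $|\Delta E_k|\le2\alpha_k\omega$.

For $j>k$ and $s=t_j-t_k$, monotonicity of the steps gives $t_{j+1}-t_k\le2s$. Since $\Delta U_k/\alpha_k$ is the average of $i\omega e^{i\omega t}$ over $[t_k,t_{k+1}]$, we get $|G_j-G_k|\le2s(\omega+\omega^2)$. In norm this is at most $11s$. Therefore, for all $j,k$,
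$$\|G_k\|\le4,\qquad\|G_j-G_k\|^2\le88[t_j-t_k].\tag{13}$$

Next, $\delta_k=E_k+i\rho\omega U_k$ satisfies $\delta_0=0$ and
$$\delta_{k+1}=(1-\beta_k)\delta_k+i\rho\omega\,\Delta U_k-(\Delta U_k-i\omega\alpha_kU_k).$$
The last two terms have total modulus at most $\frac32\beta_k\omega^2$, so $|\delta_k|\le\frac32\omega^2$. It follows that
$$G_k=(\rho-i)\omega U_k+\eta_k,\qquad|\eta_k|\le2\omega^2.$$
With $s=t_j-t_k$, the inner product of the first term with $U_k-U_j$ is exactly $\Psi(s)$. That of $\eta_k$ has modulus at most $\min\{4m_2,2m_3|s|\}\le16[s]$. Hence, for all $j,k$,
$$\langle G_k,U_k-U_j\rangle\ge-20[t_j-t_k],\qquad\langle G_k,U_k\rangle\ge\rho m_1-2m_2\ge T^\theta-9.\tag{14}$$
So the pairs $(U_k,G_k)$ violate convexity by a bounded amount, while leaving room for a gap of order $T^\theta$. The noise will repair the violation.

**The noise.** Let $\kappa$ be the number of indices $k<K$ with $\alpha_k\ge\hat\alpha$. Let $\mathbf e_0,\dots,\mathbf e_{K-1}$ be the standard basis of $\mathbb R^K$, and let $\varsigma_k$ be independent uniform signs. Put $n_0=0$ and
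$$n_{k+1}=(1-\alpha_k)n_k+\alpha_k\varsigma_k\mathbf e_k.$$
Then $\|n_k\|\le1$.

Take $k<j\le\kappa$, and let $n_k$ and $n_j'$ come from any two sign sequences. The coordinates $k,\dots,j-1$ of $n_k$ vanish. Using $\alpha_l^2\ge\frac{\hat\alpha}2(1-(1-\alpha_l)^2)$ and telescoping,
$$\|n'_j-n_k\|^2\ge\sum_{l=k}^{j-1}\alpha_l^2\prod_{l<l'<j}(1-\alpha_{l'})^2\ge\frac{\hat\alpha}2\big(1-e^{-2(t_j-t_k)}\big)\ge\frac{\hat\alpha}4[t_j-t_k].\tag{15}$$

**The objective.** Let $u$ range over the complex span of $E_0,U_0,\dots,U_K$, which is finite-dimensional. Let $J$ multiply $u$ by $i$ and annihilate $n$ and $q$.

Call $P=(aU_k,n_k,0)$ a *site* if $k<\kappa$ and $n_k$ arises from some sign sequence. To each site attach $g_P=(aG_k,n_k,0)$ and the affine function
$$\ell_P(x)=2b+\tfrac12\|n_k\|^2+\langle g_P,x-P\rangle+\tfrac14\|g_P\|^2.$$
Define
$$\ell(x)=\max\Big\{0,\ b(1-q),\ \max_P\ell_P(x)\Big\},\qquad\Phi(x)=\min_{x'}\big\{\ell(x')+\|x-x'\|^2\big\},\qquad F=-\Phi.$$
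As a Moreau envelope, $\Phi$ is convex and nonnegative with a 2-Lipschitz gradient. That gradient lies in the convex hull of the slopes of $\ell$, and $\Phi$ dominates the envelope of each affine piece. In particular,
$$-b\le\partial_q\Phi\le0,\qquad\Phi(x)\ge b(1-q)-b^2/4.\tag{16}$$
At $x^*=(0,0,1)$, (13) and (14) give $\ell_P(x^*)\le2b-a^2(T^\theta-13)\le0$. Hence $\Phi(x^*)=0$, and $\Phi$ is the optimality gap.

We claim that $\nabla\Phi(P')=g_{P'}$ at every site $P'=(aU_j,n'_j,0)$. Put $x'=P'-g_{P'}/2$. For every site $P$, (13)–(15) give
$$
\begin{aligned}
\ell_{P'}(x')-\ell_P(x')&=\tfrac14\|n_j'-n_k\|^2+a^2\Big(\langle G_k,U_k-U_j\rangle-\tfrac14\|G_j-G_k\|^2\Big)\\
&\ge\Big(\frac{\hat\alpha}{16}-42a^2\Big)[t_j-t_k]\ge0.
\end{aligned}
$$
Also $\ell_{P'}(x')\ge2b-4a^2\ge b$, and $x'$ has $q=0$. So $\ell_{P'}$ is active at $x'$, and $2(P'-x')=g_{P'}\in\partial\ell(x')$. Thus $x'$ attains the minimum defining $\Phi(P')$, which proves the claim.

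**Establishing the lower bound.** Take $X=\{\|u\|\le1\}\times\{\|n\|\le1\}\times[0,1]$, or the whole space. Start from $x_0=(aU_0,0,0)$ and $y_0=x_0+(aE_0,0,0)$. Let $\xi_k=(0,\varsigma_k\mathbf e_k,0)$. With the first choice of $X$, this instance lies in $\mathcal S$.

Since $-G_k+iE_k=\Delta U_k/\alpha_k$, induction shows that for $k\le\kappa$ we have $x_k=(aU_k,n_k,0)$ and the first block of $y_k-x_k$ is $aE_k$. The projection is inactive during these steps because $a^2m_0\le1$.

From step $\kappa$ on, (16) shows that $q$ increases by at most $\hat\alpha b$ per step. Every iterate therefore has $q\le K\hat\alpha b=1/4000$. By (16), every convex combination of the iterates has gap at least $b/2=K^{-1/(2+\theta)}/8000$. ∎

### B.2 The matching upper bound

Fix $\rho<1$ and $\theta'\in(\theta,1/2]$. In this subsection, constants may depend on $\rho$ and $\theta'$. We show that for all sufficiently small constant $\beta$, every instance in $\mathcal S$ satisfies
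$$\mathbb E\,\Phi(\bar x_K)\lesssim\frac{\log K}{\beta K}+\beta(\beta K)^{\theta'}.\tag{17}$$
Taking $\beta=K^{-(1+\theta')/(2+\theta')}$ and letting $\theta'\downarrow\theta$ then proves (5).

Write $e_k=y_k-x_k=-\Delta y_k/\beta$. Since $y_k$ stays within distance 1 of $X$, the quantities $\|e_k\|$, $\Phi(x_k)$ and $\mathbb E_k\|v(x_k,y_k)+\xi_k\|^2$ are bounded. If necessary, continue the run beyond $K$ with zero noise.

**One window.** Fix a window $[k_0,k_1)$ of length $m$. Put $\Phi_0=\mathbb E\Phi(x_{k_0})$ and $\epsilon=\mathbb E\|e_{k_0}\|+\mathbb E\|e_{k_1}\|$. For the analysis, freeze $x_k=x_{k_1}$ after time $k_1$. For $s\in(0,1]$, define
$$z^s_{k_0}=x_{k_0},\qquad\Delta z_k^s=\beta s\,u_k^s,\qquad u_k^s=x_k-z_k^s.$$
Sum Lemma 5 over the window with $\gamma=\beta s$. Use $\|u^s_{k_1}\|^2=(1-(1-\gamma)^2)\sum_{k\ge k_1}\|u_k^s\|^2$ and divide by $2\beta(1-\gamma)$. This gives
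$$s\sum_{k\ge k_0}\mathbb E\|u_k^s\|^2\le\rho I(s)+\frac{\Phi_0}{\beta s}+C\beta m,\qquad I(s):=\sum_{k_0\le k<k_1}\mathbb E\langle u_k^s,Je_k\rangle.\tag{18}$$

**Passing to frequencies.** Let $\hat d(\omega)=\sum_{k_0\le k<k_1}\Delta x_ke^{-ik\omega}$, and define the measure $d\nu=\mathbb E\|\hat d\|^2d\omega/(2\pi\beta^2)$ on $[-\pi,\pi]$. Put $p=(e^{i\omega}-1)/\beta$ and $r=|p|$, so that
$$|p+s|^2=s^2+(1-\beta s)r^2.$$
The Fourier transform of $u^s$ is $\hat d/(\beta(p+s))$. Hence $\sum_k\mathbb E\|u_k^s\|^2=\int|p+s|^{-2}d\nu$.

For $k_0\le k\le k_1$ we have $e_k=-u_k^1+(1-\beta)^{k-k_0}e_{k_0}$, and afterwards $u_k^1$ decays by the factor $1-\beta$. So $I(s)$ differs from $-\sum_{k\ge k_0}\mathbb E\langle u_k^s,Ju_k^1\rangle$ by at most $C\epsilon/\beta$. The number $\hat d^{\,*}J\hat d$ is purely imaginary, and $\operatorname{Im}\big((p+s)(\bar p+1)\big)=(1-s)\operatorname{Im}p$. Parseval's identity therefore gives
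$$I(s)\le\int\frac{(1-s)r}{|p+s|^2|p+1|^2}\,d\nu+\frac{C\epsilon}\beta.\tag{19}$$
Combining (18) and (19),
$$\int k_s\,d\nu\lesssim\frac{\Phi_0}{\beta s}+\beta m+\frac\epsilon\beta,\qquad k_s:=\frac{s-\rho(1-s)r/|p+1|^2}{|p+s|^2}.\tag{20}$$

**Mixing the scales.** Let $s_0=\Lambda/(\beta m)$ with $\Lambda\ge1$, and suppose $s_0\le1$. Put $\bar k=\int_{s_0}^1s^{\theta'-1}k_s\,ds$. Fix $\rho'$ with $\rho<\rho'<\tan(\pi\theta'/2)$, and take $\beta$ so small that $\rho/(1-\beta)\le\rho'$. Then
$$\bar k\ge r^{\theta'-1}\int_{s_0/r}^{1/r}\frac{t^{\theta'-1}(t-\rho')}{1+t^2}\,dt.$$
Over $(0,\infty)$, this integral equals
$$\frac\pi2\Big(\frac1{\cos(\pi\theta'/2)}-\frac{\rho'}{\sin(\pi\theta'/2)}\Big)>0.$$
So there is a constant $c_1\in(0,1)$ with $\bar k\ge c_1r^{\theta'-1}$ for $s_0/c_1\le r\le c_1$. Outside this range, we keep only the negative part of $k_s$. For $r\ge c_1$ this gives $\bar k\ge-C/(1+r^2)$. For $r\le s_0/c_1$ it gives $\bar k\ge-Cs_0^{\theta'-1}$.

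Checking the three ranges, there are constants $C_2,C_3$ such that, for all $r$,
$$\frac{s_0^{\theta'}\,r}{|p+s_0|^2|p+1|^2}\le C_2\bar k+C_3\Big(k_1+\frac{s_0^{1+\theta'}}{|p+s_0|^2}\Big),$$
where $k_1=|p+1|^{-2}$ here denotes the kernel at $s=1$. Integrate against $\nu$. Use (20) for the first two terms, and use $\sum_k\mathbb E\|u_k^{s_0}\|^2\lesssim m+1/(\beta s_0)\lesssim m$ for the third. With (19), this yields
$$I(s_0)\lesssim\frac{\Phi_0}{\beta s_0}+s_0m+s_0^{-\theta'}\Big(\beta m+\frac\epsilon\beta\Big).\tag{21}$$

**Establishing convergence.** Lemma 5 with the fixed comparator $x^*$ gives
$$\sum_{k_0\le k<k_1}\mathbb E\Phi(x_k)\le\frac C\beta+C\beta m+I(s_0)-\frac1\beta\sum_{k_0\le k<k_1}\mathbb E\langle z_k^{s_0}-x^*,J\Delta y_k\rangle.$$
By summation by parts (31), the last term is at most $C(1/\beta+s_0m)$. Using (21), with constants independent of $\Lambda$,
$$\frac1m\sum_{k_0\le k<k_1}\mathbb E\Phi(x_k)\lesssim\frac{\Phi_0}\Lambda+\frac\Lambda{\beta m}+(\beta m)^{\theta'}\Big(\beta+\frac\epsilon{\beta m}\Big).\tag{22}$$
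If $s_0>1$, this holds trivially because $\Phi$ is bounded.

For a power of two $n\le K$, let $Q_n$ be the average of $\mathbb E\Phi(x_k)$ over $[n,2n)$. Applying (20) with $s=1$ to the window $[0,3n)$ gives $\sum_{k<3n}\mathbb E\|e_k\|^2\lesssim1/\beta+\beta n$.

For $n\ge2$, average (22) over $k_0\in[n/2,n)$ and $k_1\in[2n,3n)$. The average of $\epsilon$ is at most $C((\beta n)^{-1/2}+\beta^{1/2})$. When $\beta n\ge1$, its contribution is at most $C(1/(\beta n)+\beta)$, because $\theta'\le1/2$. Choosing $\Lambda$ to be a large constant gives
$$Q_n\le\tfrac14Q_{n/2}+C\Big(\frac1{\beta n}+\beta(\beta K)^{\theta'}\Big),$$
which is also trivially true when $\beta n<1$. By induction, $Q_n\lesssim1/(\beta n)+\beta(\beta K)^{\theta'}$. Summing $nQ_n$ over $n$ and applying Jensen's inequality proves (17). ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

### C.1 The upper bound

We work up to a stopping time $\tau\le K$, and use (1) only for $k<\tau$. All sums over $k$ run over $k<\tau$.

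Let $H=\lceil\log_2(2K)\rceil$ and $\gamma_j=2^{-j}\beta$ for $0\le j\le H$. Define moving averages at these rates by
$$z_0^j=x^*,\qquad\Delta z_k^j=\gamma_ju_k^j,\qquad u_k^j=x_k-z_k^j.$$
For a random sequence $d$, put
$$|d|_j^2=\mathbb E\|d_\tau\|^2+\gamma_j\,\mathbb E\sum_k\|d_k\|^2,\qquad A_j=\max_{i\le j}|u^i|_i .$$

**Analysis of the lower-level sequences.** Let $w_k=y_k-Y(z_k^0)$ and $\varepsilon_k^2=\|u_k^0\|^2+\|w_k\|^2$. Lemma 4 gives
$$\mathcal E:=\mathbb E\|w_\tau\|^2+\beta\,\mathbb E\sum_k\varepsilon_k^2\lesssim R^2+\beta^2K+A_0^2.\tag{23}$$
Lemma 3 and Assumption 3 turn the coupling error into an increment of $y$:
$$\alpha\big(v(x_k,y_k)-v(x_k)+\mathbb E_k\xi_k\big)=\rho M(z_k^0)\,\mathbb E_k\Delta y_k+\alpha r_k,\qquad\|r_k\|\lesssim\varepsilon_k^2+\beta.$$
They also give $\mathbb E_k\|v(x_k,y_k)+\xi_k\|^2\lesssim G^2+1+\varepsilon_k^2$.

**Analysis of the main sequence.** Define $S_j=\mathbb E\sum_k(\Phi(x_k)-\Phi(z_k^j))$. Since $\Phi(z_0^j)=0$, the second inequality of Lemma 5 shows that $S_j\ge0$.

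At the coarsest scale, convexity gives $\Phi(z_k^H)\le\gamma_H\sum_{l<k}\Phi(x_l)$. As $K\gamma_H\le1/2$, this implies $S_H\ge\frac12\mathbb E\sum_k\Phi(x_k)$.

Put $B=R^2+\alpha^2G^2K+\rho D\beta^2K$. Summing the first inequality of Lemma 5, and using (23) with $\rho D\le1$,
$$|u^j|_j^2+\alpha S_j\lesssim B+\rho DA_0^2+\rho|I_j|,\qquad I_j:=\mathbb E\sum_k\langle M(z_k^0)^\top u_k^j,\Delta y_k\rangle.\tag{24}$$

**Bounding the accumulated lag.** Fix $j$. For $i\le j$, define the version of $I_j$ smoothed at scale $i$:
$$p_k^i=M(z_k^i)^\top(z_k^i-z_k^j),\qquad W_i=\mathbb E\sum_k\langle p_k^i,\Delta Y(z_k^i)\rangle.$$
Note that $W_j=0$ and $p_0^i=0$. Since $M$ is bounded and Lipschitz,
$$\|p_k^i\|\lesssim\|u_k^i\|+\|u_k^j\|,\qquad\|\Delta p_k^i\|\lesssim D\gamma_i\|u_k^i\|+\gamma_j\|u_k^j\|.$$
Because $\gamma_j\le\gamma_i$, this gives $\mathbb E\|p^i_\tau\|^2+\gamma_i^{-1}\mathbb E\sum_k\|\Delta p_k^i\|^2\lesssim D^2A_j^2$. Summation by parts (31) and Cauchy–Schwarz then yield, for any sequence $d$,
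$$\Big|\mathbb E\sum_k\langle p_k^i,\Delta d_k\rangle\Big|\lesssim DA_j\,|d|_i.\tag{25}$$

At the finest scale,
$$I_j-W_0=\mathbb E\sum_k\langle M(z_k^0)^\top u_k^0,\mathbb E_k\Delta y_k\rangle+\mathbb E\sum_k\langle p_k^0,\Delta w_k\rangle.$$
Since $\|\mathbb E_k\Delta y_k\|\lesssim\beta(\varepsilon_k+\beta)$, the first sum is $\mathcal O(\mathcal E+\beta^2K)$. By (25), the second is $\mathcal O(DA_j\sqrt{\mathcal E})$, which is $\mathcal O(D(A_j^2+\mathcal E))$.

Between consecutive scales $i<j$, put $d_k=Y(z_k^i)-Y(z_k^{i+1})$. Then
$$W_i-W_{i+1}=\mathbb E\sum_k\langle p_k^i-p_k^{i+1},\Delta Y(z_k^{i+1})\rangle+\mathbb E\sum_k\langle p_k^i,\Delta d_k\rangle.$$
We have $\|p_k^i-p_k^{i+1}\|\lesssim D\|u_k^i-u_k^{i+1}\|$ and $\|\Delta Y(z_k^{i+1})\|\lesssim\gamma_{i+1}\|u_k^{i+1}\|$. So the first sum is $\mathcal O(DA_{i+1}^2)$. Since $\gamma_i=2\gamma_{i+1}$, we also have $|d|_i\lesssim A_{i+1}$, so the second is $\mathcal O(DA_jA_{i+1})$ by (25).

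Adding these bounds and substituting into (24),
$$|u^j|_j^2+\alpha S_j\le CB+\delta A_j\sum_{i\le j}A_i,\qquad\delta:=C\rho D.\tag{26}$$

**Establishing convergence.** Choose $c$ so that $\delta\le1/2$. The right side of (26) is nondecreasing in $j$, so it also bounds $A_j^2$. Solving this quadratic inequality gives
$$A_j\le s_j:=\sqrt{CB}+\delta\sum_{i\le j}A_i.$$
Thus $s_j-s_{j-1}\le\delta s_j$, with $s_{-1}=\sqrt{CB}$. Since $(1-\delta)^{-1}\le4^\delta$ and $2^{H+1}\le8K$, we obtain $s_H^2\le CB(8K)^{4\delta}$. Returning to (26) with $j=H$,
$$\mathbb E\|u_\tau^H\|^2+\alpha\,\mathbb E\sum_{k<\tau}\Phi(x_k)\lesssim K^{C\rho D}B.\tag{27}$$
Taking $\tau=K$ and applying Jensen's inequality proves (6). ∎

### C.2 The lower bound

Let $\hat\beta=\min\{1,(\rho K)^{-1/2}\}$ and $\chi(y)=\sqrt{1+\|y\|^2}-1$. Take $X=[0,1]$, $x_0=0$, and $y_0\in\mathbb R^{K+1}$ with $\|y_0\|^2=\hat\beta/2$. Put $b=\chi(y_0)\in[\hat\beta/5,\hat\beta/4]$ and
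$$h(x,y)=-y,\qquad v(x,y)=b(1-x)-\chi(y),\qquad\xi_k=0.$$
The gap is $\Phi(x)=b(1-x)^2/2$.

While $\beta_k\ge\hat\beta$, let $\psi_k$ point along a fresh orthogonal direction, with a uniform sign and squared length $(2-\beta_k)\hat\beta/(2\beta_k)\le1$. Afterwards let $\psi_k=0$. This instance lies in $\mathcal A$.

During the first phase $\|y_k\|^2=\hat\beta/2$, so $x_k$ stays at 0. In the second phase $x_k$ gains at most $\rho\hat\beta b$ per step. Hence $x_k\le K\rho\hat\beta b\le1/4$ throughout, and
$$\Phi(\bar x_K)\ge9b/32\ge\hat\beta/20.$$
This proves the first term of (7), and also the claim for $\rho<1/K$.

For the second term, note that $\theta/(2(2+\theta))\ge\rho/10$. If $K^{\theta/(2+\theta)}\ge26$, Theorem 1 gives the bound. Otherwise $K^{\rho/10}<6$, and the bound just proved already implies it. ∎

For Remark 2, use the same construction with $\chi(y)=\|y\|$ and $\hat\beta=K^{-2/3}/2$. Then $b=K^{-1/3}/2$ and $K\rho\hat\beta b\le1/4$, so the gap is at least $9b/32\ge K^{-1/3}/8$.

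### C.3 Proof of Corollary 1

Let $X'$ be the ball of radius $D/2$ around $x^*$. Let $\tau$ be the first $k$ with $\|x_k-x^*\|\ge D/2$, capped at $K$. For $k<\tau$, the sequence $\Pi_{X'}x_k$ follows (1) on $X'$, where $G=LD/2$.

With the stated step sizes, $B\lesssim1+R^2$ and $K^{C\rho D}\lesssim1$. So the right side of (27) is at most $C(1+R^2)$, whatever the value of $D$.

Since $\|z_\tau^H-x^*\|\le K\gamma_HD/2\le D/4$, the event $\tau<K$ forces $\|u_\tau^H\|\ge D/4$. By Markov's inequality, it has probability at most $\delta/2$ for the stated $D$. Markov's inequality also gives $\sum_{k<\tau}\Phi(x_k)\lesssim D^2/\alpha$ outside an event of probability $\delta/2$. Finally, $1/(\alpha K)\lesssim D\sqrt{\log K/K}$. ∎

## Appendix D. Proof of Theorem 3

All sums run over $k<K$.

**Analysis of the lower-level sequences.** Put
$$\varepsilon_k^2=\|x_k-z_k\|^2+\|y_k-Y(z_k)\|^2+\|\tilde y_k-Y(z_k)\|^2,$$
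and let $d_k=y_k-\tilde y_k$ and $S=\beta\,\mathbb E\sum_k\|x_k-z_k\|^2$. Note that $\|d_k\|\le2\varepsilon_k$. Lemma 4, applied to both trackers, gives
$$\mathcal E:=\mathbb E\|d_K\|^2+\beta\,\mathbb E\sum_k\varepsilon_k^2\lesssim\|y_0-Y(x_0)\|^2+\beta^2K+S.\tag{28}$$
By (8),
$$\tfrac2\beta\Delta d_k=2\big(h(x_k,y_k)+\psi_k\big)-\big(h(x_k,\tilde y_k)+\tilde\psi_k\big).$$
Lemma 3 therefore yields
$$\alpha g_k=\alpha v(x_k)+2\rho M(z_k)\Delta d_k+\alpha r_k+\alpha\zeta_k.\tag{29}$$
Here $\|r_k\|\lesssim\varepsilon_k^2+\beta$, $\mathbb E_k\zeta_k=0$ and $\mathbb E_k\|\zeta_k\|^2\lesssim1$. The moving fixed point has cancelled from $d_k$, so no sum over scales is needed.

**Analysis of the main sequence.** For $u\in X$, let $V_k=\|x_k-u\|^2+\|z_k-u\|^2$. Nonexpansiveness of the projection and $\beta\le1/3$ give
$$
\begin{aligned}
V_{k+1}&\le V_k-2\beta(1-\beta)\|x_k-z_k\|^2+2\alpha\langle g_k,x_k-u-\beta(x_k-z_k)\rangle+\alpha^2\|g_k\|^2\\
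&\le V_k-\beta\|x_k-z_k\|^2+2\alpha\langle g_k,x_k-u\rangle+2\alpha^2\|g_k\|^2.
\end{aligned}\tag{30}
$$
Insert (29), sum over $k$, take the supremum over $u$, and then take expectations. Four error terms arise.

1. The squared steps satisfy $\alpha^2\mathbb E\sum_k\|g_k\|^2\lesssim\alpha^2(G^2+1)K+\rho\mathcal E$.
2. The remainders satisfy $\alpha D\,\mathbb E\sum_k\|r_k\|\lesssim\rho D(\mathcal E+\beta^2K)$.
3. The sum $\sum_k\langle\zeta_k,x_k-x_0\rangle$ has mean zero, so the noise contributes at most $\alpha D\,\mathbb E\|\sum_k\zeta_k\|\lesssim D^2+\alpha^2K$.
4. For the lag, split $x_k-u=(x_k-z_k)+(z_k-u)$. The sum $\sum_k\langle x_k-z_k,M(z_k)\Delta d_k\rangle$ does not involve $u$. Its expectation is $\mathcal O(\mathcal E+\beta^2K)$, because $\|\mathbb E_k\Delta d_k\|\lesssim\beta(\varepsilon_k+\beta)$. For the other part, (31) and $d_0=0$ give, uniformly in $u$,
$$\sum_k\langle M(z_k)^\top(z_k-u),\Delta d_k\rangle\lesssim D\|d_K\|+D\beta\sum_k\|x_k-z_k\|\,\|d_{k+1}\|.$$
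The expectation of the right side is $\mathcal O(D(1+\mathcal E))$. Both parts carry the factor $\rho$.

**Establishing convergence.** Since $V_0\le2D^2$ and $\rho D\le1$, these bounds give
$$2\alpha\,\mathbb E\sup_{u\in X}\sum_k\langle v(x_k),u-x_k\rangle+S\le C\big(D^2+\alpha^2G^2K+\rho D(\mathcal E+\beta^2K)\big).$$
Substitute (28). For small $c$, the multiple of $S$ on the right is absorbed by the one on the left, and (9) follows.

Part (i) follows from (4) with $u=x^*$ and Jensen's inequality. Part (ii) follows from $\langle v(u),u-x_k\rangle\le\langle v(x_k),u-x_k\rangle$. For (iii), let $u$ be a fixed point. Expanding $\|x_k+v(x_k)-u\|^2\le\|x_k-u\|^2$ gives $\|v(x_k)\|^2\le2\langle v(x_k),u-x_k\rangle$. ∎

## Appendix E. Proof of Lemmas 1 and 2

Call a map *regular* if it is bounded and has a bounded Lipschitz derivative. Products of regular maps are regular. So is the inverse of a regular matrix map, when that inverse is bounded. In both lemmas, Assumption 4 follows from continuity of the reduced field and compactness of $X$.

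For Lemma 1, strong convexity and the Lipschitz property of $\nabla_yg$ give the two inequalities of Assumption 1. They also give
$$\lambda\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x,y^*(x'))\|\lesssim\|x-x'\|.$$
By (a) and (b), the product in (10) is regular. Since $\nabla_xf$ has a bounded Lipschitz derivative and $\nabla_yh=-\nabla^2_{yy}g$ is Lipschitz, Assumption 2 holds.

For Lemma 2, Assumption 1 holds with $y^{n,*}=f^{n-1}$ and $\lambda=1$. The nonzero blocks of $\nabla_yh$ are $-I$ and the Lipschitz Jacobians of $f^1,\dots,f^{N-1}$. The field $v$ is a bounded Lipschitz function of $x$ times a regular function of $y$, which gives Assumption 2. By independence, the sampled product is unbiased and has a bounded second moment, which gives Assumption 3.

Corollaries 2 and 3 now follow from Theorems 2 and 3. ∎

## Appendix F. Technical lemmas

We use summation by parts in the form
$$\sum_{k<\tau}\langle p_k,\Delta d_k\rangle=\langle p_\tau,d_\tau\rangle-\langle p_0,d_0\rangle-\sum_{k<\tau}\langle\Delta p_k,d_{k+1}\rangle.\tag{31}$$

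**Lemma 3 (Expansion of the coupling).** Under Assumptions 1 and 2, there is a matrix map $M$ on $X$, with norm and Lipschitz constant $\lesssim1$, that has the following property. For $x,z\in X$, any $y$, and $\varepsilon^2=\|x-z\|^2+\|y-Y(z)\|^2$,
$$\|h(x,y)\|+\|v(x,y)-v(x)\|\lesssim\varepsilon,\qquad\|v(x,y)-v(x)-M(z)h(x,y)\|\lesssim\varepsilon^2.$$

*Proof.* Assumption 1 gives $\lambda\|\delta^n\|\le\|h^n\|\le L\|\delta^n\|$. Moreover, $\delta^n$ differs from $y^n-Y^n(x)$ by at most $L\|y^{n-1}-Y^{n-1}(x)\|$. Induction on $n$ yields
$$\|y-Y(x)\|\lesssim\|h(x,y)\|\lesssim\|y-Y(x)\|.$$
Since $Y$ is Lipschitz, $\|y-Y(x)\|\lesssim\varepsilon$, and the first claim follows.

Letting $y\to Y(x)$ shows that the square matrix $A(x)=\nabla_yh(x,Y(x))$ has $\|A(x)^{-1}\|\lesssim1$. Hence $M(x)=\nabla_yv(x,Y(x))A(x)^{-1}$ is bounded and Lipschitz. The map $y\mapsto v(x,y)-v(x)-M(x)h(x,y)$ and its Lipschitz Jacobian both vanish at $Y(x)$, so the map is $\mathcal O(\varepsilon^2)$. Replacing $M(x)$ by $M(z)$ costs $\mathcal O(\|x-z\|\,\|h(x,y)\|)=\mathcal O(\varepsilon^2)$. ∎

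**Lemma 4 (Tracking).** Suppose Assumptions 1 and 3 hold and $\beta\le c$. Let $x_k\in X$ be any adapted sequence, and let $\Delta z_k=\beta(x_k-z_k)$ with $z_0\in X$ deterministic. Let $y_k$ follow the lower-level update with step $b\in\{\beta,\beta/2\}$, and put $w_k=y_k-Y(z_k)$. For every stopping time $\tau\le K$,
$$\mathbb E\|w_\tau\|^2+\beta\,\mathbb E\sum_{k<\tau}\|w_k\|^2\lesssim\|w_0\|^2+\beta^2K+\beta\,\mathbb E\sum_{k<\tau}\|x_k-z_k\|^2.$$

*Proof.* Put $w_k^0=x_k-z_k$, and let $a=y^{n,*}(y_k^{n-1})-Y^n(z_k)$. Then $\|a\|\le L\|w_k^{n-1}\|$ and $\delta^n=w_k^n-a$. Assumption 1 and Young's inequality give
$$\langle w_k^n,h^n\rangle\le-\lambda\|\delta^n\|^2+L\|a\|\,\|\delta^n\|\le-\tfrac\lambda4\|w_k^n\|^2+C\|w_k^{n-1}\|^2.$$
We have $\Delta w_k^n=b(h^n+\psi_k^n)-\Delta Y^n(z_k)$. Here $\|h^n\|\lesssim\|w_k^n\|+\|w_k^{n-1}\|$ and $\|\Delta Y^n(z_k)\|\lesssim\beta\|w_k^0\|$. Expanding the square and applying Young's inequality again, for small $\beta$,
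$$\mathbb E_k\|w_{k+1}^n\|^2\le\big(1-\tfrac{\lambda\beta}8\big)\|w_k^n\|^2+C\beta\big(\|w_k^{n-1}\|^2+\|w_k^0\|^2\big)+C\beta^2.$$
Multiply by $\mathbf 1\{k<\tau\}$, take expectations and sum over $k$. The claim follows by induction on $n$. ∎

**Lemma 5 (Moving comparator).** Consider (1) with constant steps under Assumption 5. Let $\gamma\in[0,1/2]$, let $\Delta z_k=\gamma(x_k-z_k)$ start from an adapted point of $X$, and put $u_k=x_k-z_k$. Then
$$
\begin{aligned}
\mathbb E_k\|u_{k+1}\|^2\le{}&(1-\gamma)^2\|u_k\|^2+\alpha^2\,\mathbb E_k\|v(x_k,y_k)+\xi_k\|^2\\
&+2\alpha(1-\gamma)\Big(\Phi(z_k)-\Phi(x_k)+\big\langle u_k,\,v(x_k,y_k)-v(x_k)+\mathbb E_k\xi_k\big\rangle\Big).
\end{aligned}
$$
If $\gamma>0$, then also $\Phi(z_k)-\Phi(x_k)\le\big(\Phi(z_k)-\Phi(z_{k+1})\big)/\gamma$.

*Proof.* The point $z_{k+1}$ lies in $X$, and $x_k-z_{k+1}=(1-\gamma)u_k$. Nonexpansiveness of $\Pi_X$ gives
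$$\|u_{k+1}\|\le\big\|(1-\gamma)u_k+\alpha(v(x_k,y_k)+\xi_k)\big\|.$$
Square this, take $\mathbb E_k$, and apply (4) with $u=z_k$. The second inequality is convexity of $\Phi$ along the segment from $z_k$ to $x_k$. ∎
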